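\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}
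\newcommand{\by}{\mathbf{y}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}

\title{Implicit Hypergraph Neural Networks Revisited: Short Proofs of
Well-Posedness and Generalization with Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An implicit hypergraph neural network (IHGNN), as defined by Li, Tang and
Jiang, obtains its node representations from a nonlinear fixed-point equation.
Their theory has two main results, a well-posedness theorem and a transductive
generalization bound. We prove existence, uniqueness and convergence under the
original hypotheses, using one Cauchy--Schwarz inequality and Banach's theorem.
The original convergence rate follows if $\lambda_{\max}(|\bW|)$ is read as the
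spectral norm of $\bW$. If $|\bW|$ is taken entrywise, that rate is false, and
our proof gives a sharp replacement. The generalization bound cannot be proved
as stated: it fails even for a loss in $[0,1]$ and equally large training and
testing sets. Under the same hypotheses we prove a corrected bound with one net
and a union bound, without Rademacher complexity. We also show that its new
term is necessary up to a logarithmic factor.
\end{abstract}

\tableofcontents

\section{Introduction}

Hypergraph neural networks learn from relations that involve more than two
entities at once \citep{feng2019}. Implicit models define their hidden state by
an equation instead of a fixed sequence of layers
\citep{gu2020,elghaoui2021}. \citet{li2025} combined the two ideas in IHGNN.
Their Theorem~4.3 says that the defining equation has exactly one solution and
that iteration finds it at a geometric rate. Their Theorem~4.9, which they
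present as their main result on generalization, bounds the testing loss by the
training loss plus three error terms.

The original proofs use a good deal of machinery. The first passes through
stochastic matrices, vectorization and the spectrum of a Kronecker product. The
second uses three notions of Rademacher complexity and unrolls the fixed-point
iteration. Each proof also has a gap that affects the statement. We give short
proofs that work directly with the equilibrium equation. Wherever our
conclusion falls short of the original one, we show that the original is false.

This paper makes three contributions.
\begin{itemize}
\item \textbf{A Short Proof of Well-Posedness:} One estimate gives existence,
uniqueness, convergence and a sharp rate, for both possible meanings of $|\bW|$
(Theorems~\ref{thm:wp} and~\ref{thm:sharp}).
\item \textbf{A Short Proof of a Corrected Generalization Bound:} A stability
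estimate and a union bound control the whole IHGNN class, with all weights
trainable (Theorem~\ref{thm:gen}).
\item \textbf{Necessity of the Correction:} An explicit family of networks
violates the original bound and matches ours up to a factor
$O(\sqrt{\log n})$, where $n$ is the number of nodes
(Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Roadmap}
Section~\ref{sec:related} discusses earlier work and the ideas we borrow.
Section~\ref{sec:prelim} fixes notation and recalls the model.
Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion}
lists remaining questions. The appendices contain the proofs.

\section{Related Work}\label{sec:related}

\subsection{Well-Posedness of Implicit Models}

\citet[Theorem~2.2]{elghaoui2021} gave the Perron--Frobenius criterion for
implicit models. The idea of comparing two states entry by entry is theirs, and
we use it. \citet[Theorem~4.1]{gu2020} transferred the criterion to graphs by
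vectorization, and \citet{li2025} and \citet{choudhuri2025} followed that route
for hypergraphs. \citet{jafarpour2021} studied implicit networks through
contraction in non-Euclidean norms. The shortest proof of the criterion that we
know is that of \citet[Theorem~1]{calafiore2026}, which invokes a suitable
weighted maximum norm. The quadratic form that we use to bound the hypergraph
operator goes back to \citet{zhou2006}.

\subsection{Generalization Bounds}

\citet{elyaniv2009} developed transductive Rademacher complexity. Following
\citet{fu2023}, \citet{li2025} combine it with the vector contraction
inequality of \citet{maurer2016}. We count parameters instead. This is a
classical method, applied to convolutional networks by \citet{long2020}. The
closest earlier work is \citet{fung2024}, who treat contractive implicit
networks with independent samples. They show that the equilibrium is Lipschitz
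in the weights, as we do, and then bound a Rademacher complexity by Dudley's
integral. Our tail bound for a single model is Remark~3 of
\citet{elyaniv2009}. We reprove it with the martingale method of
\citet{serfling1974}.

\citet{daniely2019} and \citet{vardi2022} proved lower bounds for feedforward
networks with bounded spectral norms. The latter showed that such bounds do not
give sample complexity independent of the width. That observation motivated our
counterexample, which stores the testing set in a matrix of small spectral
norm.

\section{Preliminaries}\label{sec:prelim}

This section recalls the setting of \citet{li2025}, in their notation.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\one_n$ is the all-one vector. The spectral
and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. They satisfy
$\|\bA\bZ\bW\|_F\le\|\bA\|\,\|\bZ\|_F\,\|\bW\|$. Unless we say otherwise,
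absolute values, inequalities and scalar functions act on matrices entrywise.
For an entrywise nonnegative square matrix, the largest eigenvalue
$\lambda_{\max}$ is the spectral radius.

\subsection{Hypergraph}

Consider a hypergraph on the nodes $[n]$, with nonempty hyperedges
$e_1,\dots,e_m$, weights $w_1,\dots,w_m$ and incidence matrix
$\bH\in\{0,1\}^{n\times m}$. Define diagonal matrices by $\bE_{j,j}=w_j$,
$\bB_{j,j}=|e_j|$ and $\bD_{i,i}=\sum_{j:\,i\in e_j}w_j$. The hypergraph is
\emph{admissible} if all $w_j\ge0$ and all $\bD_{i,i}>0$. Every hypergraph below
is admissible, and its propagation operator is
\[
\bM:=\bD^{-1/2}\bH\bE\bB^{-1}\bH^\top\bD^{-1/2}.
\]

\subsection{The Architecture of IHGNN}

Let $\bX\in\R^{n\times d}$ have rows $\bx_i^\top$, and let $\phi:\R\to\R$ be an
activation. The weights are $\Omega=(\bW,\bTheta_1,\bTheta_2,\bb)$, where
$\bW\in\R^{d_h\times d_h}$, $\bTheta_1\in\R^{d\times d_h}$,
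$\bTheta_2\in\R^{d_h\times d'}$ and $\bb\in\R^{d_h}$. The model computes
\[
\wt\bX=\bX\bTheta_1+\one_n\bb^\top,\qquad
\bZ=\cT(\bZ):=\phi(\bM\bZ\bW+\wt\bX),\qquad
\wh\bY=\bZ\bTheta_2 .
\]
Row $i$ of $\wh\bY$ is the prediction $\wh\by_i$ at node $i$.

\section{Analysis of Implicit Hypergraph Neural Networks}\label{sec:main}

We treat well-posedness first and generalization second. In each case we recall
the original claim, state our theorem, and show that any difference is forced.

\subsection{Well-Posedness and Convergence Analysis}

Theorem~4.3 of \citet{li2025} assumes that $\phi$ is $1$-Lipschitz and that
$\kappa:=\lambda_{\max}(|\bW|)<1$. It asserts that $\cT$ has a unique fixed
point $\bZ^*$ and that the iteration $\bZ^{(t+1)}=\cT(\bZ^{(t)})$ converges to
it. For $\bZ^{(1)}=\mathbf 0$ and $\|\bZ^*\|_F\le C_0$, it also asserts that
\begin{equation}\label{eq:oldrate}
\|\bZ^{(t)}-\bZ^*\|_F\le\kappa^{t-1}C_0\qquad(t\ge1).
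\end{equation}
That paper does not define $|\bW|$. In \citet{gu2020} it is the entrywise
absolute value. However, \citet{li2025} describe their hypothesis as a spectral
norm bound, which corresponds to reading $|\bW|$ as $(\bW^\top\bW)^{1/2}$. The
next theorem covers both meanings. The proofs for this subsection are in
Appendix~\ref{app:wp}.

\begin{theorem}[Well-posedness and convergence]\label{thm:wp}
Let $\phi$ be $1$-Lipschitz, and suppose that $\lambda_{\max}(|\bW|)<1$ or
$\|\bW\|<1$. Put
$\gamma_t:=\min\bigl\{\|\bW\|^t,\ \bigl\||\bW|^t\bigr\|\bigr\}$, with
$\gamma_0=1$. Then $\gamma_t\to0$. For every $\wt\bX\in\R^{n\times d_h}$, the
map $\cT$ has a unique fixed point $\bZ^*$, and for every starting point
$\bZ^{(1)}$,
\begin{equation}\label{eq:rate}
\|\bZ^{(t)}-\bZ^*\|_F\le\gamma_{t-1}\|\bZ^{(1)}-\bZ^*\|_F\qquad(t\ge1).
\end{equation}
\end{theorem}

In particular, \eqref{eq:oldrate} holds whenever $\|\bW\|\le\kappa$. This proves
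the entire original theorem under the spectral reading. It does the same under
the entrywise reading if $|\bW|$ is symmetric, since then
$\|\bW\|\le\||\bW|\|=\kappa$. For general $\bW$, Gelfand's formula gives
$\limsup_t\gamma_t^{1/t}\le\kappa$, so $\kappa$ remains valid as an asymptotic
rate. The inequality \eqref{eq:oldrate} itself can fail.

\begin{theorem}[Sharpness of the rate]\label{thm:sharp}
Let $\phi$ be the identity. For every hypergraph, every entrywise nonnegative
$\bW$ with $\lambda_{\max}(\bW)<1$, and every $t\ge1$, some $\wt\bX$ gives
equality in \eqref{eq:rate} with $\bZ^{(1)}=\mathbf 0\ne\bZ^*$.
\end{theorem}

For example,
$\bW=\bigl(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\bigr)$ has $\kappa=0$
under the entrywise reading, while $\gamma_1=1$. So \eqref{eq:oldrate} fails at
$t=2$.

\begin{remark}[Comparison with prior work]
Applying the earlier criteria to IHGNN requires vectorizing the equation and
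finding the spectra of $\bM$ and $|\bW^\top\otimes\bM|$. One then needs a matrix
series or an adapted norm. Our proof bounds one quadratic form and iterates one
inequality in the Frobenius norm, which also yields the sharp constant. The gap
in the proof of \citet{li2025} is the inference from spectral radius $\kappa$ to
Euclidean Lipschitz constant $\kappa$.
\end{remark}

\subsection{Transductive Generalization Analysis}

Fix the hypergraph, the features and the labels $\by_1,\dots,\by_n$. Let
$n=s+u$ with $s,u\ge1$. The training set $S$ is a uniformly random $s$-subset of
$[n]$, and the testing set is $U=[n]\setminus S$. For a nonnegative loss $\ell$
and a model $f$, let $\wh\cL_s(f)$ and $\cL_u(f)$ be the averages of
$\ell(\wh\by_i,\by_i)$ over $S$ and $U$. We keep Assumption~4.8 of
\citet{li2025}.

\begin{assumption}\label{as:main}
The dimensions satisfy $d=d_h=d'$, and the following hold.
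\begin{itemize}
\item \textbf{Features:} $\|\bx_i\|_2\le C_X$ for all $i\in[n]$.
\item \textbf{Weights:} The class $\cH$ consists of the models with weights in
\[
\cP:=\{\Omega:\ \|\bW\|\le\kappa,\ \|\bTheta_1\|_F\le\rho_1,\
\|\bTheta_2\|_F\le\rho_2,\ \|\bb\|_2\le C_b\},\qquad \kappa\in[0,1).
\]
\item \textbf{Loss:} $\ell$ is $C_\ell$-Lipschitz in the prediction, for the
Euclidean norm.
\item \textbf{Activation:} $\phi$ is $1$-Lipschitz.
\end{itemize}
\end{assumption}

Put $P:=\frac1s+\frac1u$ and
$Q:=\frac{n}{(n-1/2)(1-1/(2\max\{s,u\}))}$. Theorem~4.9 of \citet{li2025}
claims that, with probability at least $1-\delta$, every $f\in\cH$ satisfies
\begin{equation}\label{eq:oldgen}
\cL_u(f)-\wh\cL_s(f)\le
\frac{\sqrt2\,\rho_2C_\ell(\rho_1C_X+\sqrt d\,C_b)}{(1-\kappa)\sqrt n}
+c_0P\sqrt{\min\{s,u\}}+\sqrt{\frac{PQ}{2}\log\frac1\delta},
\end{equation}
where $c_0<5.05$ is an absolute constant. To state the corrected bound, put
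\[
R:=\rho_1C_X+C_b+\sqrt d\,|\phi(0)|,\qquad
K:=\frac{\rho_2C_\ell R}{1-\kappa}.
\]
Let $\Lambda>0$ be any upper bound on $\ell(\wh\by_i,\by_i)$ over $i\in[n]$ and
$f\in\cH$. This adds no hypothesis. The predictions are bounded, by
\eqref{eq:size} below, so a finite $\Lambda$ always exists.

\begin{theorem}[Corrected transductive generalization bound]\label{thm:gen}
Let Assumption~\ref{as:main} hold and let $\delta\in(0,1)$. With probability at
least $1-\delta$ over $S$, every $f\in\cH$ satisfies
\begin{equation}\label{eq:gen}
\cL_u(f)-\wh\cL_s(f)\le\frac{\sqrt2\,K}{\sqrt n}
+\Lambda d\sqrt{2PQ\log\frac{5n}{1-\kappa}}
+\Lambda\sqrt{\frac{PQ}{2}\log\frac1\delta}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:gen}. Suppose that $\phi(0)=0$ and
$\Lambda=1$. Then the first term of \eqref{eq:gen} is at most that of
\eqref{eq:oldgen}, and the last terms agree. The middle term of
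\eqref{eq:oldgen} has order $\sqrt P$, whereas ours has order $d\sqrt P$ up to
the logarithm. The next theorem, proved in Appendix~\ref{app:lower}, shows that
the factor $d$ is needed.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k,r\ge1$ be integers, and put $N=2^k$, $d=2N$, $n=rN^2$ and $s=u=n/2$.
There is an instance of Assumption~\ref{as:main} with $\phi(0)=0$, $C_b=0$,
$\kappa=1/2$, $\Lambda=1$ and $K=O(d^{3/4}\log d)$, uniformly in $r$, such that:
\begin{enumerate}
\item[(i)] If $r=1$, then for every split some $f\in\cH$ has $\wh\cL_s(f)=0$ and
$\cL_u(f)=1$.
\item[(ii)] For every $r$, with probability at least $1-(n+1)e^{-d^2/128}$, some
$f\in\cH$ has $\cL_u(f)-\wh\cL_s(f)\ge d/(8\sqrt n)$.
\end{enumerate}
\end{theorem}

For these instances and fixed $\delta$, the right side of \eqref{eq:oldgen} is
$O(d^{3/4}\log d/\sqrt n)$. When $r=1$ it tends to $0$ as $k\to\infty$, so (i)
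refutes \eqref{eq:oldgen}. By (ii), our bound \eqref{eq:gen} is attained up to a
factor $O(\sqrt{\log n})$ when $d$ is large and $n\le e^{d^2/256}$.

\begin{remark}[Discussion of the two proofs]
The original proof has two gaps that matter here. Its Lemma~D.3 drops the
supremum over $\bW,\bTheta_1,\bb$ while unrolling the iteration. It also omits
the range of the loss, which appears in Theorem~1 of \citet{elyaniv2009}. That
range cannot be omitted: if $\rho_2=0$, rescaling $\ell$ rescales the left side
of \eqref{eq:oldgen} and leaves the right side unchanged. Our proof needs no
symmetrization, contraction inequality or unrolling. It also avoids the chaining
used by \citet{fung2024}, whose bound for independent samples has no $\log n$
factor.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

Both main guarantees for IHGNN come from the bound $\|\bM\|\le1$ and a
comparison of two states. Comparing two trajectories gives well-posedness with a
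sharp rate. Comparing the equilibria for two nearby weights gives
generalization. The original generalization bound is false, and so is the
original rate under the entrywise reading. Our counterexample to the former uses
a non-monotone activation, which Assumption~\ref{as:main} allows. We have not
determined the right dependence on $d$ for ReLU, or the best joint dependence on
$K$ and $d$.

\appendix

\section{Preliminaries}

We use Banach's fixed-point theorem, the fact that the powers of a matrix of
spectral radius less than $1$ tend to zero, and the following two standard
lemmas.

\begin{lemma}[Azuma--Hoeffding inequality; see \citealp{mcdiarmid1989}]
\label{lem:azuma}
Let $G$ be a function of random variables $\xi_1,\dots,\xi_h$ that take finitely
many values. Suppose that, for each $j$ and each value of
$\xi_1,\dots,\xi_{j-1}$, the conditional mean $\E[G\mid\xi_1,\dots,\xi_j]$ lies
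in an interval of length $c_j$. Then for $\varepsilon>0$,
\[
\Pr[G-\E G\ge\varepsilon]\le
\exp\Bigl(-2\varepsilon^2\Big/\sum\nolimits_jc_j^2\Bigr).
\]
The hypothesis holds, in particular, if the $\xi_j$ are independent and changing
$\xi_j$ alone changes $G$ by at most $c_j$.
\end{lemma}

\begin{lemma}[Volumetric net]\label{lem:net}
Let $\cP\subset\R^p$ be compact, convex and symmetric about $0$, and let
$\eta>0$. Some $\cN\subseteq\cP$ with $|\cN|\le(1+2/\eta)^p$ satisfies
$\cP\subseteq\cN+\eta\cP$.
\end{lemma}

\begin{proof}
Take a maximal $\cN\subseteq\cP$ whose pairwise differences lie outside
$\eta\cP$. Maximality gives the inclusion. The translates of $\frac\eta2\cP$ by
the points of $\cN$ are disjoint and lie in $(1+\frac\eta2)\cP$. Comparing
volumes in the linear span of $\cP$ bounds $|\cN|$.
\end{proof}

\section{Well-Posedness and Convergence Analysis}\label{app:wp}

\begin{lemma}\label{lem:M}
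The matrix $\bM$ is entrywise nonnegative, and $\|\bM\|\le1$.
\end{lemma}

\begin{proof}
All factors of $\bM$ are nonnegative. Also, $\bM$ is symmetric, and
Cauchy--Schwarz on each hyperedge gives, for $\bv\in\R^n$,
\[
0\le\bv^\top\bM\bv
=\sum_{j}\frac{w_j}{|e_j|}
 \Bigl(\sum_{i\in e_j}\frac{v_i}{\sqrt{\bD_{i,i}}}\Bigr)^2
\le\sum_jw_j\sum_{i\in e_j}\frac{v_i^2}{\bD_{i,i}}
=\|\bv\|_2^2.\qedhere
\]
\end{proof}

\begin{theorem}[Restatement of Theorem~\ref{thm:wp}]
Let $\phi$ be $1$-Lipschitz, and let $\lambda_{\max}(|\bW|)<1$ or $\|\bW\|<1$.
Then $\gamma_t\to0$, the map $\cT$ has a unique fixed point, and
\eqref{eq:rate} holds.
\end{theorem}

\begin{proof}
Since $\phi$ is $1$-Lipschitz and $\bM$ is nonnegative,
\[
|\cT(\bZ)-\cT(\bZ')|\le|\bM(\bZ-\bZ')\bW|\le\bM\,|\bZ-\bZ'|\,|\bW|.
\]
By Lemma~\ref{lem:M}, the first inequality makes $\cT$ Lipschitz in the
Frobenius norm with constant $\|\bW\|$. Iterating the outer inequality gives
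$|\cT^t(\bZ)-\cT^t(\bZ')|\le\bM^t|\bZ-\bZ'|\,|\bW|^t$. Together these yield
\begin{equation}\label{eq:key}
\|\cT^t(\bZ)-\cT^t(\bZ')\|_F\le\gamma_t\|\bZ-\bZ'\|_F .
\end{equation}
Either hypothesis on $\bW$ gives $\gamma_t\to0$. So some $\cT^t$ is a
contraction and has a unique fixed point $\bZ^*$. Since $\cT^t$ also fixes
$\cT(\bZ^*)$, we have $\cT(\bZ^*)=\bZ^*$. Any fixed point of $\cT$ is fixed by
$\cT^t$, so it equals $\bZ^*$. Taking $\bZ'=\bZ^*$ in \eqref{eq:key} gives
\eqref{eq:rate}.
\end{proof}

\begin{theorem}[Restatement of Theorem~\ref{thm:sharp}]
Let $\phi$ be the identity, let $\bW$ be nonnegative with
$\lambda_{\max}(\bW)<1$, and let $t\ge1$. Some $\wt\bX$ gives equality in
\eqref{eq:rate} with $\bZ^{(1)}=\mathbf 0\ne\bZ^*$.
\end{theorem}

\begin{proof}
The vector $\bq=\bD^{1/2}\one_n$ satisfies
$\bM\bq=\bD^{-1/2}\bH\bE\one_m=\bq$. Since $\bW=|\bW|$, we have
$\gamma_{t-1}=\|\bW^{t-1}\|$. Choose a unit vector $\bv$ with
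$\|\bv^\top\bW^{t-1}\|_2=\gamma_{t-1}$. Put $\bZ^*=\bq\bv^\top$ and
$\wt\bX=\bZ^*-\bM\bZ^*\bW$. Then $\bZ^*$ is the fixed point, and
\[
\bZ^*-\bZ^{(t)}=\bM^{t-1}\bZ^*\bW^{t-1}=\bq\bv^\top\bW^{t-1}
\]
has Frobenius norm $\gamma_{t-1}\|\bZ^*\|_F$.
\end{proof}

\section{Transductive Generalization Bound}\label{app:gen}

For $\Omega\in\cP$, let $\bv(\Omega)\in[0,\Lambda]^n$ list the losses of the
corresponding model $f$ at the $n$ nodes. It is well defined by
Theorem~\ref{thm:wp} and does not depend on the split. We have
$\cL_u(f)-\wh\cL_s(f)=\Delta(\bv(\Omega))$, where
\[
\Delta(\bv):=\frac1u\sum_{i\in U}v_i-\frac1s\sum_{i\in S}v_i .
\]
For every split, $\Delta$ is a linear functional of Euclidean norm
$\sqrt P\le\sqrt2$.

\begin{lemma}[Stability in the weights]\label{lem:stable}
If $\Omega,\Omega'\in\cP$ and $\Omega-\Omega'\in\eta\cP$, then
$\|\bv(\Omega)-\bv(\Omega')\|_2\le2\eta\sqrt n\,K/(1-\kappa)$.
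\end{lemma}

\begin{proof}
Let $\bZ,\bZ'$ be the two equilibria. From $|\phi(x)|\le|\phi(0)|+|x|$ and
$\|\bM\|\le1$ we get $\|\bZ\|_F\le\kappa\|\bZ\|_F+\sqrt n\,R$. Thus
\begin{equation}\label{eq:size}
\|\bZ\|_F\le\zeta:=\frac{\sqrt n\,R}{1-\kappa}.
\end{equation}
Subtracting the two equilibrium equations gives
\begin{align*}
\|\bZ-\bZ'\|_F
&\le\|(\bZ-\bZ')\bW'\|_F+\|\bZ(\bW-\bW')\|_F+\|\wt\bX-\wt\bX'\|_F\\
&\le\kappa\|\bZ-\bZ'\|_F+\eta\kappa\zeta+\eta\sqrt n\,R
=\kappa\|\bZ-\bZ'\|_F+\eta\zeta .
\end{align*}
Hence
\[
\|\bZ\bTheta_2-\bZ'\bTheta_2'\|_F
\le\eta\rho_2\|\bZ\|_F+\rho_2\|\bZ-\bZ'\|_F
\le\frac{2\eta\rho_2\zeta}{1-\kappa}.
\]
Apply the Lipschitz bound for $\ell$ to each row, and use
$C_\ell\rho_2\zeta=\sqrt n\,K$.
\end{proof}

\begin{lemma}[Tail bound for one model; \citealp{elyaniv2009}]\label{lem:tail}
For fixed $\bv\in[0,\Lambda]^n$ and $\varepsilon>0$, we have
$\Pr[\Delta(\bv)\ge\varepsilon]\le
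\exp\bigl(-2\varepsilon^2/(\Lambda^2PQ)\bigr)$.
\end{lemma}

\begin{proof}
Exchanging $S$ and $U$ and replacing $\bv$ by $\Lambda\one_n-\bv$ preserves
$\Delta(\bv)$, so we may assume $u\le s$. Let $V=\sum_{i=1}^nv_i$. Draw the
elements of $U$ one at a time, and let $V_j$ be the sum of the first $j$ values
drawn. Then $\Delta(\bv)=PV_u-V/s$ has mean zero, and
\[
\E[V_u\mid\text{first $j$ draws}]
=V_j+\frac{u-j}{n-j}(V-V_j)=\frac{sV_j+(u-j)V}{n-j}.
\]
So Lemma~\ref{lem:azuma} applies with $c_j=\Lambda Ps/(n-j)$. Since
$i^{-2}\le\frac1{i-1/2}-\frac1{i+1/2}$,
\[
\sum_{j=1}^uc_j^2=\Lambda^2P^2s^2\sum_{i=s}^{n-1}\frac1{i^2}
\le\frac{\Lambda^2P^2s^2u}{(s-1/2)(n-1/2)}=\Lambda^2PQ.\qedhere
\]
\end{proof}

\begin{theorem}[Restatement of Theorem~\ref{thm:gen}]
Under Assumption~\ref{as:main}, with probability at least $1-\delta$,
inequality \eqref{eq:gen} holds for all $f\in\cH$.
\end{theorem}

\begin{proof}
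Apply Lemma~\ref{lem:net} to $\cP$ with $\eta=(1-\kappa)/(2n)$ and
$p=3d^2+d\le4d^2$. The net satisfies
$\log|\cN|\le4d^2\log\frac{5n}{1-\kappa}$. By Lemma~\ref{lem:tail} and a union
bound, with probability at least $1-\delta$ every $\Omega'\in\cN$ satisfies
\[
\Delta(\bv(\Omega'))\le
\Lambda\sqrt{\frac{PQ}2\Bigl(\log|\cN|+\log\frac1\delta\Bigr)} .
\]
The right side is at most the sum of the last two terms of \eqref{eq:gen}. By
Lemma~\ref{lem:stable}, each $\Omega\in\cP$ has some $\Omega'\in\cN$ with
$\|\bv(\Omega)-\bv(\Omega')\|_2\le K/\sqrt n$. Therefore
$\Delta(\bv(\Omega))\le\Delta(\bv(\Omega'))+\sqrt2\,K/\sqrt n$.
\end{proof}

\section{Lower Bound}\label{app:lower}

This appendix shows that the correction is necessary. The proofs above do not
depend on it.

\paragraph{The instance}
Let $J=\{0,1\}^k$, so that $|J|=N$. Take $r$ nodes of each \emph{type}
$(a,c)\in J^2$. A node of this type has feature vector
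$(a,c,1,0,\dots,0)\in\R^{2N}$ and label $\mathbf 0$. The hyperedges are the
singletons, with unit weights, so $\bM=\bI$. The loss is
$\ell(\wh\by,\by)=\min\{1,\|\wh\by-\by\|_2\}$. We take $C_\ell=\sqrt2$, which is
a Lipschitz constant even in both arguments jointly. The activation is the
triangle wave
\[
\phi(2h+x)=(-1)^hx\qquad(h\in\mathbb Z,\ |x|\le1),
\]
which is $1$-Lipschitz and vanishes at $0$. With $\lambda:=4N^{3/4}$, set
\[
C_X=\sqrt{2k+1},\quad\rho_1=\sqrt{2N(4k+1)},\quad
\rho_2=\lambda/\sqrt N,\quad C_b=0,\quad\kappa=\tfrac12 .
\]
Then $K=O(\lambda k)=O(d^{3/4}\log d)$.

\begin{lemma}[Every set of types is realized]\label{lem:shatter}
For every $T\subseteq J^2$, some $f\in\cH$ has loss $1$ at the nodes whose type
is in $T$ and loss $0$ at all other nodes.
\end{lemma}

\begin{proof}
Let $\bF_{a,j}=(-1)^{\langle a,j\rangle}$ for $a,j\in J$. This is the
Walsh--Hadamard matrix, so $\bF=\bF^\top$ and $\bF^2=N\bI$. We first find
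$\bA\in\R^{J\times J}$ with entries $\pm1$ on $T$ and $0$ elsewhere such that
\begin{equation}\label{eq:signs}
\|\bA\|\le\lambda/2\qquad\text{and}\qquad
\max_{a,j}|(\bA\bF)_{a,j}|\le\lambda .
\end{equation}
Choose the signs independently and uniformly. The product
$\bA_{a,c}\bA_{a',c}\bA_{a',c'}\bA_{a,c'}$ has mean zero unless $a=a'$ or
$c=c'$. Hence $\E\|\bA\|^4\le\E\tr[(\bA\bA^\top)^2]\le2N^3$. By Markov's
inequality, the first condition fails with probability at most $1/8$. Each entry
of $\bA\bF$ is a sum of at most $N$ independent signs. By Lemma~\ref{lem:azuma},
the second condition fails with probability at most
$2N^2e^{-8\sqrt N}<1/2$. So some choice of signs satisfies \eqref{eq:signs}.

Split the $2N$ hidden coordinates into two blocks indexed by $J$. Choose
$\bTheta_1$ so that, at a node of type $(a,c)$, coordinate $j$ receives
$2\langle a,j\rangle+1$ in the first block and $2\langle c,j\rangle$ in the
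second. The columns $(2j,0,1,0,\dots,0)$ and $(0,2j,0,0,\dots,0)$ do this. Each
has squared norm at most $4k+1$, so $\|\bTheta_1\|_F\le\rho_1$. Put
$\bb=\mathbf 0$ and
\[
\bW=\begin{pmatrix}\mathbf 0&\bF\bA\bF/(N\lambda)\\
\mathbf 0&\mathbf 0\end{pmatrix}.
\]
Since $\bF/\sqrt N$ is orthogonal, $\|\bW\|=\|\bA\|/\lambda\le1/2$.

At a node of type $(a,c)$, the first block of the equilibrium has entries
$\phi(2\langle a,j\rangle+1)=\bF_{a,j}$. Using $\bF^2=N\bI$ and
\eqref{eq:signs}, the second block has entries
\[
\phi\bigl(2\langle c,j\rangle+(\bA\bF)_{a,j}/\lambda\bigr)
=(\bA\bF)_{a,j}\bF_{j,c}/\lambda .
\]
Their sum over $j$ is $N\bA_{a,c}/\lambda$. Let the first column of $\bTheta_2$
equal $\lambda/N$ on the second block, and let all other entries of $\bTheta_2$
be zero. Then $\|\bTheta_2\|_F=\rho_2$, the prediction is
$(\bA_{a,c},0,\dots,0)$, and the loss is $|\bA_{a,c}|$.
\end{proof}

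\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (i), nodes and types coincide. Apply Lemma~\ref{lem:shatter} with $T=U$.

For (ii), let $\sigma_i=1$ on $U$ and $\sigma_i=-1$ on $S$. Let $g_\tau$ be the
sum of $\sigma_i$ over the nodes of type $\tau$, and put
$G=\sum_\tau|g_\tau|$. Since $\sum_\tau g_\tau=0$, Lemma~\ref{lem:shatter} with
$T=\{\tau:g_\tau>0\}$ gives a model with
\[
\cL_u(f)-\wh\cL_s(f)=\frac2n\sum_{\tau\in T}g_\tau=\frac Gn .
\]
Suppose for a moment that the $\sigma_i$ are independent uniform signs. Then
$\E g_\tau^2=r$ and $\E g_\tau^4\le3r^2$. H\"older's inequality gives
$\E|g_\tau|\ge\sqrt{r/3}$, so $\E G\ge N^2\sqrt r/2$. Changing one sign changes
$G$ by at most $2$. Lemma~\ref{lem:azuma}, applied to $-G$, gives
\[
\Pr[G\le N^2\sqrt r/4]\le e^{-N^2/32}=e^{-d^2/128}.
\]
A uniform split is obtained by conditioning on $\sum_i\sigma_i=0$. This is the
most likely of the $n+1$ values of the sum, so conditioning multiplies the
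failure probability by at most $n+1$. Finally,
$N^2\sqrt r/(4n)=d/(8\sqrt n)$.
\end{proof}

\end{document}
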